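\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Voff}{V_{\mathrm{off}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{Locally Private Frequency Estimation for Longitudinal Data\\ at Every Privacy Level, and the Price of Being Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Local Differential Privacy (LDP), a server is to track the sum of $n$ private bits over $d$ time periods, while each bit changes at most $k$ times. For privacy budget $\eps\le1$ and failure probability $\beta$, Ohrimenko, Wirth and Wu gave an online protocol with $\ell_\infty$ error $O(\eps^{-1}\log d\cdot\sqrt{kn\ln(d/\beta)})$.

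We remove the restriction on $\eps$. For every $\eps>0$ we give an online protocol with error $O(\sqrt{nV\ln(d/\beta)})$, where $V=V(k,d,\eps)$ is explicit. Once $\eps$ exceeds a constant multiple of $\log\log d$, this improves on repetition of the earlier protocol by a factor $\Omega(\sqrt{\log d/\log\log d})$. We also prove the lower bound $\Omega(\sqrt{nV\ln(k/\beta)})$, with the same $V$, for all budgets up to a constant fraction of the description length of a user's data. The two bounds match whenever $k/\beta\ge d^{\Omega(1)}$. Finally, we prove the corresponding bounds for offline protocols. They show that at large budgets being online has a price, which can reach $\Theta(\sqrt{\log\log d})$.
\end{abstract}

\noindent\textbf{Keywords:} Local Differential Privacy, Longitudinal Data, Frequency Estimation, Lower Bounds

\section{Introduction}

In the local model of differential privacy, users randomize their data before an untrusted server sees it. When a statistic is monitored over time, one privacy budget has to cover a user's entire history. This is feasible if the history contains few changes, which led Erlingsson et al.~\cite{EFMRTT} to the following problem.

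\begin{quote}
\textbf{Research Problem:} Each of $n$ users has a bit that flips at most $k$ times during $d$ periods. In every period, the server must estimate how many of the bits equal $1$.
\end{quote}

Ohrimenko, Wirth and Wu~\cite{OWW} solve it with error $O(\eps^{-1}\log d\cdot\sqrt{kn\ln(d/\beta)})$, assuming $\eps\le1$. A budget for a whole history may well be larger. One can then average $\lceil\eps\rceil$ runs of their protocol, which gives error $O(\log d\cdot\sqrt{kn\ln(d/\beta)/\eps})$. The dependence on $d$ stays the same however large the budget is.

\begin{quote}
\textbf{Research Question:} What is the optimal error at an arbitrary privacy budget, and can an online protocol attain the offline optimum?
\end{quote}

\noindent\textbf{Our Contributions.}
Define
\[
L=\log_2\frac{2d}{k},\qquad \kappa=e^\eps(1-e^{-\eps})^2,\qquad z_i=\frac{2^i\kappa}{L},\qquad
i^*=\big\lfloor\log_2\max\{1,\min\{k,L/\eps\}\}\big\rfloor,
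\]
\begin{equation}\label{eq:V}
V=\sum_{i=0}^{i^*}\frac{kL}{\ln(1+z_i)},\qquad\qquad \Voff=\frac{kL}{\ln(1+z_0)} .
\end{equation}
\begin{itemize}
\item For every $\eps>0$, there is an online protocol with error $O(\sqrt{nV\ln(d/\beta)})$ and an offline protocol with error $O(\sqrt{n\Voff\ln(d/\beta)})$ (Theorem~\ref{thm:main}).
\item For $\eps\le ckL$, with $c>0$ an absolute constant, online protocols need error $\Omega(\sqrt{nV\ln(k/\beta)})$ and offline protocols need $\Omega(\sqrt{n\Voff\ln(k/\beta)})$, as soon as these square roots are at most $n$ (Theorem~\ref{thm:lower}).
\end{itemize}
The table gives the orders of the two coefficients in the main regimes.
\begin{center}
\begin{tabular}{llll}
\toprule
Budget & From~\cite{OWW} & Online, $V$ & Offline, $\Voff$\\
\midrule
$\eps\le1$ & $k\log^2d/\eps^2$ & $kL^2/\eps^2$ & $kL^2/\eps^2$\\
$1\le\eps\le\frac12\ln L$ & $k\log^2d/\eps$ & $kL^2e^{-\eps}$ & $kL^2e^{-\eps}$\\
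$\max\{1,2\ln L\}\le\eps\le L$ & $k\log^2d/\eps$ & $(kL/\eps)\log(1+\min\{k,L/\eps\})$ & $kL/\eps$\\
$\eps\ge L$ & $k\log^2d/\eps$ & $kL/\eps$ & $kL/\eps$\\
\bottomrule
\end{tabular}
\end{center}
For $\eps\le1$, our upper bound only replaces $\log d$ by $L$. The substance of the result is the range $\eps>1$.

The bounds match up to a constant when $k/\beta\ge d^{\Omega(1)}$, for instance for all $k$ when $\beta\le1/d$. Taking $k=\sqrt d$ and $\eps=2\ln L$ shows that the optimal online error can exceed the optimal offline error by a factor $\Theta(\sqrt{\log\log d})$. When $k/\beta=d^{o(1)}$, we leave open the gap between $\ln(k/\beta)$ and $\ln(d/\beta)$. As in~\cite{OWW}, the server sends no messages to the users, and our lower bounds concern this model.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:def} fixes the model, and Section~\ref{sec:prelim} decomposes a user's data into intervals. Section~\ref{sec:frame} builds the protocol from a randomizer, which Section~\ref{sec:rand} supplies. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:related} discusses earlier work.

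\section{Problem Definition}\label{sec:def}

Let $d\ge4$ be a power of $2$, and let $1\le k\le d$. An \emph{input} is a sequence $x\in\{0,1\}^d$ with $x[t]\ne x[t-1]$ for at most $k$ times $t\in[d]$, where $x[0]=0$. User $u\in[n]$ holds an input $x_u$, and the server estimates $a[t]=\sum_u x_u[t]$.

Each user applies a randomizer, which may depend on $u$ and on public coins, and sends one possibly empty message per period. These messages form the user's \emph{transcript}. Messages and public coins range over countable sets.

\begin{definition}[Privacy and Accuracy]
A protocol is \emph{$\eps$-LDP} if, for every user and every value of the public coins, the probabilities of any transcript under any two inputs differ by a factor of at most $e^\eps$. It is \emph{$(\alpha,\beta)$-accurate} if, for all inputs, its estimates satisfy $\Pr[\max_t|\hat a[t]-a[t]|>\alpha]\le\beta$.
\end{definition}

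\begin{definition}[Online Protocol]
A protocol is \emph{online} if, for every $t$, the law of a user's messages up to time $t$, given the public coins, depends on the input only through $x[1..t]$, and $\hat a[t]$ uses only messages up to time $t$. An \emph{offline} protocol is subject to neither restriction.
\end{definition}

\begin{problem}
Given $\eps>0$ and $\beta$, find the least $\alpha$ for which an $\eps$-LDP, $(\alpha,\beta)$-accurate online (or offline) protocol exists.
\end{problem}

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for $\log_2$, and use $\lesssim,\gtrsim,\asymp$ to hide absolute constants. Since $L\ge1$ and $\ln(1+z_0)\le\min\{\eps,z_0\}$,
\begin{equation}\label{eq:Vlow}
V\ge\Voff\ge\max\{kL/\eps,\ kL^2/\kappa\}.
\end{equation}
The basic protocol is designed for $\eps\le L$, which we assume in this section. Put
\[
J=\max\{1,\lfloor\tfrac14\log z_0\rfloor\},\qquad B=2^J,\qquad D=\lceil L/J\rceil,\qquad i'=\lfloor\log\min\{k,D\}\rfloor .
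\]
For each \emph{class} $i\in\{0,\dots,i'\}$, put
\[
j_i=\max\Big\{1,\Big\lfloor\frac{\log z_i}{4J}\Big\rfloor\Big\},\qquad b_i=B^{j_i},\qquad D_i=\Big\lceil\frac D{j_i}\Big\rceil,\qquad
K_i=2k\Big(\Big\lceil\frac{D}{2^ij_i}\Big\rceil+1\Big).
\]
Cut $[d]$ into at most $k$ \emph{blocks} of length at most $\lceil d/k\rceil<B^D$. Inside a block we use local times $1,2,\dots$.

\begin{definition}[Slots and Tokens]
A \emph{slot} of class $i$ consists of a block, a band $q\in\{0,\dots,D_i-1\}$, a local start time $s$ divisible by $b_i^q$, and a sign $\pm1$. A \emph{token} is a slot together with a length $w\in[b_i]$. It is \emph{alive} at those times of its block that lie in $[s,s+wb_i^q)$.
\end{definition}

At most $2b_iD_i$ slots of class $i$ can hold a token that is alive at a given time.

\begin{lemma}[Online Decomposition]\label{lem:decomp}
Each input $x$ can be assigned tokens with distinct start times such that:
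\begin{enumerate}
\item[(a)] the slots of the tokens alive at time $t$ are determined by $x[1..t]$;
\item[(b)] the signs of the tokens alive at time $t$ sum to $x[t]$;
\item[(c)] at most $K_i$ tokens have class $i$;
\item[(d)] if $m_i(t)$ tokens of class $i$ are alive at time $t$, then $\sum_i2^{-i}m_i(t)\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Treat each block separately. Set the value at local time $0$ to $0$, and repeat the last value until local time $B^D-1$. Each block then has at most $k$ changes, and there are at most $2k$ in total. Let $v(t)$ be the largest $v$ with $B^v\mid t$. We maintain a stack, initially empty, whose entries carry \emph{levels}. At each time $t<B^D$:
\begin{enumerate}
\item if the value changes, push an entry of level $v(t)$;
\item raise all levels smaller than $v(t)$ to $v(t)$;
\item while the two top entries both have level $v(t)$, pop both.
\end{enumerate}
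At time $B^D$ the stack is emptied.

By induction, after each time step the levels strictly decrease from bottom to top, and all are at least $v(t)$. An entry that was pushed or raised in this step and survives it is the top entry. Consequently, the level of the entry directly below a given entry stays fixed during the latter's life. Call it the \emph{ceiling} of the entry, and give the bottom entry ceiling $D$. The \emph{gap} $g\ge1$ of an entry is its ceiling minus its level. Its class is $i=\min\{i',\lfloor\log(D/g)\rfloor\}$ and its band is $q=\lfloor\text{level}/j_i\rfloor$. The $r$-th entry from the bottom has sign $(-1)^{r-1}$.

Cut the life of each entry into maximal intervals $[s,s')$ on which $(i,q)$ is constant. At time $s$ the entry was pushed or raised, and at time $s'$ it is raised or popped. Hence $v(s),v(s')\ge qj_i$. On $[s,s')$ we have $v(t)<(q+1)j_i$, so $s'-s\le b_i^{q+1}$. Thus each such interval is a token. Only the top entry can start a token, so start times are distinct. We discard tokens that start after the true end of the block.

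Part (a) is clear. Part (b) holds because the height of the stack has the parity of $x[t]$. While an entry has class $i$, its gap is at most $D/2^i$, so it visits at most $\lceil D/(2^ij_i)\rceil+1$ bands. There are at most $2k$ entries, which gives (c).

For (d), the gaps in the stack sum to at most $D$, and an entry of class $i<i'$ has $2^{-i}<2g/D$. These entries contribute at most $2$. The height is at most $\min\{k,D\}<2^{i'+1}$, so class $i'$ also contributes at most $2$.
\end{proof}

Finally, let $T=\sum_i2^iK_i$, and let $(p_i)$ be the distribution on classes proportional to $2^iK_i/T+2^{-i/2}$. Put
\[
\pi=\frac{1-e^{-\eps}}{24},\qquad M_i=\frac{K_i}{\pi p_i},\qquad f_i=\frac{b_i^2e^{-\eps}D_i}{K_i}.
\]
The following estimates are verified in Appendix~\ref{app:param}.

\begin{lemma}\label{lem:param}
For every class, $b_i\le2e^\eps$, $f_i\le4$ and $M_i\lesssim2^{-i}V$. Moreover, $\sum_ip_iM_i^2f_i\lesssim V$.
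\end{lemma}

\section{Framework}\label{sec:frame}

\begin{theorem}\label{thm:main}
For all $\eps>0$, $\beta\in(0,1)$ and $n\ge1$, there is an online $\eps$-LDP protocol such that, with probability at least $1-\beta$,
\[
\max_{t\in[d]}|\hat a[t]-a[t]|\in O\Big(\sqrt{nV\ln(d/\beta)}\Big).
\]
There is an offline $\eps$-LDP protocol with the same guarantee and $\Voff$ in place of $V$.
\end{theorem}

\subsection{Overview}

A user picks a class and reveals at most one of their tokens of that class, hidden among random \emph{cover} tokens. A larger budget allows sparser cover, and therefore a tree of higher degree and lower depth. The sampling error then becomes the main cost.

If all tokens were sampled at one rate, this cost would grow with the number of tokens alive at once. The classes prevent this. Many tokens can be alive only if their gaps are small, and an entry spends few levels at a small gap. Such tokens are therefore few in total, and we can sample them at a higher rate.

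\subsection{Client Side}

\noindent\textbf{Randomizer.}
The randomizer $\cM_i$ receives at most $K_i$ tokens of class $i$ with distinct start times, which we call the user's \emph{own} tokens. It selects a random set of \emph{reported} tokens in distinct slots. Its message at time $t$ lists the slots of the reported tokens alive at $t$. Let $N(t)$ be the number of these tokens and $W(t)$ the sum of their signs. We require three properties.

\begin{description}
\item[Property I.] The probabilities of any set of reported tokens under two inputs differ by a factor of at most $e^\eps$.
\item[Property II.] $\E W(t)$ equals $\pi/K_i$ times the sum of the signs of the own tokens alive at $t$.
\item[Property III.] If $m$ own tokens are alive at $t$, then $\E[N(t)^2e^{N(t)}]\lesssim\pi m/K_i+f_i$.
\end{description}

\begin{theorem}\label{thm:rand}
If $K_i\ge2$, $b_i\le2e^\eps$ and $f_i\le4$, there is a randomizer with Properties I--III. To produce its message at time $t$, it needs only the slots of the own tokens alive at each time up to $t$.
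\end{theorem}

Section~\ref{sec:rand} proves this theorem.

\medskip\noindent\textbf{Client-Side Algorithm.}
User $u$ draws a class $i_u\sim(p_i)$ and announces it. The user maintains the decomposition of Lemma~\ref{lem:decomp}, passes the tokens of class $i_u$ to $\cM_{i_u}$, and sends the resulting messages.

\medskip\noindent\textbf{Privacy Guarantee.}
The class is independent of the data, and the rest of the transcript is a function of the reported tokens. By Property I the client is $\eps$-private. By Lemma~\ref{lem:decomp}(a) it is online.

\subsection{Server Side}

\noindent\textbf{Server-Side Algorithm.}
At time $t$ the server computes $Y_u=M_{i_u}W_u(t)$ for each user. It outputs $\hat a[t]=\sum_uY_u$, clipped to $[0,n]$.

\medskip\noindent\textbf{Utility Guarantee.}

\begin{lemma}\label{lem:single}
Let $\eps\le L$. For each $t$ and $\beta'\in(0,1)$, with probability at least $1-\beta'$ we have $|\hat a[t]-a[t]|\lesssim\sqrt{nV\ln(2/\beta')}$.
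\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\eps\le L$, apply Lemma~\ref{lem:single} with $\beta'=\beta/d$ and take a union bound.

For $\eps>L$, each user runs $R=\lceil\eps/L\rceil$ independent clients with budget $\eps/R\in(L/2,L]$. At that budget $i^*=0$ and $\ln(1+z_0)\gtrsim L$, so the coefficient~\eqref{eq:V} is $O(k)$. The server treats the clients as $nR$ users and divides its estimate by $R$. The error is $O(\sqrt{n(k/R)\ln(d/\beta)})$, and $k/R\le kL/\eps\le\Voff$. This proves both claims for $\eps>L$.

The offline protocol for $\eps\le L$ is given in Appendix~\ref{app:offline}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
Property II and Lemma~\ref{lem:decomp}(b) give $\E Y_u=x_u[t]$. Let $V'$ be a large constant multiple of $V$, so that $M_i\le V'$ for all $i$. By Property III, Lemma~\ref{lem:param} and Lemma~\ref{lem:decomp}(d),
\[
\E\big[Y_u^2e^{|Y_u|/V'}\big]\lesssim\sum_ip_iM_i^2\Big(\frac{\pi m_i(t)}{K_i}+f_i\Big)=\sum_iM_im_i(t)+\sum_ip_iM_i^2f_i\lesssim V .
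\]
We may take $V'$ to exceed the left side. As $e^y\le1+y+y^2e^{|y|}$, it follows that $\E e^{\eta(Y_u-x_u[t])}\le e^{\eta^2V'}$ for $|\eta|\le1/V'$.

Put $\ell=\ln(2/\beta')$. If $V'\ell\le n$, Chernoff's method with $|\eta|=\sqrt{\ell/(nV')}$ bounds the error by $2\sqrt{nV'\ell}$ with probability $1-\beta'$. Otherwise, clipping bounds it by $n\le\sqrt{nV'\ell}$.
\end{proof}

\section{Randomizer}\label{sec:rand}

We prove Theorem~\ref{thm:rand}. Drop the index $i$, and put $\lambda=be^{-\eps}/2\le1$.

\subsection{Construction}

To \emph{cover} a slot means to report a token in it with probability $\lambda/K$, with length uniform in $[b]$, independently of everything else. Before seeing any data, $\cM$ chooses one of two modes.

\begin{itemize}
\item \emph{Cover mode}, with probability $1-\pi$. Every slot is covered.
\item \emph{Honest mode}, with probability $\pi$. Draw $r_1\in[K]$ uniformly. With probability $\lambda$, also draw $r_2\in[K]\setminus\{r_1\}$ uniformly. Number the own tokens by start time. The $r_1$-th is reported unchanged. The $r_2$-th is reported with a fresh uniform length. The slots of the other own tokens stay empty, and all remaining slots are covered.
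\end{itemize}

At the start time of a slot, $\cM$ knows whether the slot holds an own token, and it knows that token's number. It does not need the length of the $r_1$-th token in advance, since it simply lists that slot for as long as the token is alive. So $\cM$ works online.

\subsection{Analysis}

\noindent\textbf{Property I.}
We compare the two modes on the slots of the own tokens. On all other slots they behave identically, and independently of these. Add dummy own tokens until there are exactly $K$. Summing out the dummies preserves the comparison below.

In honest mode, one or two of the $K$ slots are occupied. A configuration with one token has probability at most $1/K$ in honest mode, and $\frac{\lambda}{Kb}(1-\lambda/K)^{K-1}$ in cover mode. A configuration with two tokens has probability at most $\frac{2\lambda}{K(K-1)b}$ in honest mode, and $(\frac{\lambda}{Kb})^2(1-\lambda/K)^{K-2}$ in cover mode. Since $(1-1/K)^{K-1}\ge1/e$, both ratios are at most $2eb/\lambda\le12e^\eps$.

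Thus, for any input, the probability of an output lies between $1-\pi$ and $1-\pi+12\pi e^\eps$ times its probability in cover mode, which does not depend on the input. The ratio for two inputs is at most $1+24\pi e^\eps=e^\eps$.

\medskip\noindent\textbf{Property II.}
In either mode, every slot receives a token of uniform length with probability exactly $\lambda/K$. These contributions to $\E W(t)$ cancel between opposite signs. In addition, each own token is selected as the $r_1$-th with probability $\pi/K$.

\medskip\noindent\textbf{Property III.}
Write $N=N(t)=N'+N''$, where $N'$ counts tokens in covered slots and $N''\le2$ counts the rest. The variable $N'$ is stochastically dominated by a binomial variable of mean $2bD_i\lambda/K=f\le4$, so $\E e^{2N'}-1\lesssim f$. By the preceding paragraph, $\E N''\le\E N\le\pi m/K+f$. For integers $N\ge0$ we have
\[
N^2e^N\le e^{2N}-1\le e^4(e^{2N'}-1)+e^4N'' ,
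\]
and taking expectations finishes the proof.\qed

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\eps\le ckL$ and $\beta\le1/16$, and consider an $\eps$-LDP, $(\alpha,\beta)$-accurate protocol.
\begin{enumerate}
\item[(a)] If $n\ge\Voff\ln(k/\beta)$, then $\alpha\gtrsim\sqrt{n\Voff\ln(k/\beta)}$, even if the protocol is offline.
\item[(b)] If the protocol is online and $n\ge V\ln(k/\beta)$, then $\alpha\gtrsim\sqrt{nV\ln(k/\beta)}$.
\end{enumerate}
\end{theorem}

Some bound on $\eps$ is necessary. There are only $e^{O(kL)}$ inputs, so for $\eps\gg kL$ randomized response on the whole input is almost always truthful.

This section does not use the parameters of our protocol, and it reuses their letters.

\subsection{Reduction to Perturbations}

Let $Q(x)$ be the joint law of a uniformly random user index, the public coins, and that user's transcript on input $x$. We regard the first two as sent at time $0$. In part (b), $Q_s(x)$ is the marginal up to time $s$. In part (a), $Q_s$ means $Q$. We extend $Q_s$ linearly to signed measures on inputs.

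For a signed measure $\Delta$ and a positive measure $P$, let $\|\Delta\|_P^2=\sum_y\Delta(y)^2/P(y)$. This decreases as $P$ increases. By Cauchy--Schwarz,
\begin{equation}\label{eq:sub}
\Big\|\sum_j\Delta_j\Big\|^2_{\sum_jP_j}\le\sum_j\|\Delta_j\|_{P_j}^2 .
\end{equation}
A \emph{perturbation} of a distribution $P$ is a signed measure $\Delta$ of total mass $0$ with $|\Delta|\le P$. Its \emph{effect} at time $t$ is $\sum_x\Delta(x)x[t]$.

\begin{lemma}\label{lem:test}
Let $t_1<\dots<t_N$, and let $\Delta_1,\dots,\Delta_N$ be perturbations of a distribution $P$ on inputs. Suppose that $\Delta_b$ has effect at least $\delta>0$ at $t_b$ and effect $0$ at $t_1,\dots,t_{b-1}$, and that $\|Q_{t_b}\Delta_b\|^2_{Q_{t_b}P}\le1/U$. If $U\ge256/\delta^2$ and $n\ge U\ln(N/\beta)$, then $\alpha\ge(\delta/8)\sqrt{nU\ln(N/\beta)}$.
\end{lemma}

\begin{proof}
Put $\ell=\ln(N/\beta)\ge4\ln2$ and $\tau=\frac12\sqrt{U\ell/n}\le1$. Suppose $\alpha\le\tau\delta n/4$. Draw the inputs independently from $P$, or from $P_b=P+\tau\Delta_b$. By Hoeffding's inequality, each $a[t_j]$ is within $\tau\delta n/8$ of its mean, except with probability $2e^{-\delta^2U\ell/128}\le\beta/N$.

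Let $F_b$ be the event that $b$ is the first index with $|\hat a[t_b]-n\E_Px[t_b]|>\tau\delta n/2$. Under $P_b$ it has probability at least $1-2\beta$. Under $P$ these disjoint events have total probability at most $2\beta$, so some $F_b$ has probability at most $2\beta/N$.

This event depends only on the messages available at time $t_b$ and on the server's coins. By data processing, the KL divergence between the laws of those messages under $P_b$ and $P$ is at least $\frac78(\ell-\ln2)-\ln2>\ell/4$. On the other hand, users are independent given the public coins, and $\KL\le\chi^2$. So the divergence is at most $n\tau^2/U=\ell/4$, a contradiction.
\end{proof}

\subsection{A Single Change}

Let $g\ge1$, let $C$ be an interval whose length is divisible by $4^g$, and let $t\in C$ be uniform. Cut $C$ into $4^\ell$ equal intervals, and let $C_\ell$ be the one containing $t$. Write $\cU(\cdot)$ for the uniform distribution. Let $\mathcal H_\ell$ equal $\cU(C_\ell)$ on the left half of $C_\ell$ and $-\cU(C_\ell)$ on the right half. Let $s_\ell=1$ if $C_{\ell+1}$ is one of the two middle quarters of $C_\ell$, and $s_\ell=-1$ otherwise. We define a distribution of a change time $\theta$, and a perturbation of it, by
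\begin{equation}\label{eq:munu}
\mu=\frac12\,\cU(C)+\frac1{2g}\sum_{\ell=0}^{g-1}\cU(C_\ell),\qquad \nu=\frac1{2g}\sum_{\ell=0}^{g-1}s_\ell\mathcal H_\ell .
\end{equation}
Both depend on $t$ only through $C_g$. Put
\[
\omega(g)=\frac1\eps\ln\Big(1+\frac{e^\eps-1}{g+1}\Big).
\]

\begin{lemma}\label{lem:one}
We have $\E\,\nu(\theta\le t)=1/16$. Let $Q'$ be any $\eps$-private channel on $C$, and let $F$ be the mutual information between its output and the interval, out of the $4^g$, that contains a uniform input. Then $\E\|Q'\nu\|^2_{Q'\mu}\le4\omega(g)F/g$.
\end{lemma}

\begin{proof}
As a function of $t\in C_\ell$, the quantity $\mathcal H_\ell(\theta\le t)$ is a tent. Its mean is $3/8$ on the two middle quarters and $1/8$ on the two outer ones. So $\E[s_\ell\mathcal H_\ell(\theta\le t)]=1/8$, which gives the first claim.

Fix an output $y$, and let $q(y)=Q'\cU(C)(y)$. Put $Z_\ell=Q'\cU(C_\ell)(y)/q(y)$ and $h_\ell=Q'\mathcal H_\ell(y)/q(y)$. Then $(Z_\ell)$ is a martingale with $Z_0=1$, $Z_\ell\le e^\eps$ and $Z_{\ell+1}\le4Z_\ell$. By Cauchy--Schwarz, $h_\ell^2\le\E[(Z_{\ell+1}-Z_\ell)^2\mid C_\ell]$. With $w_\ell=1/(g+\max_{j\le\ell}Z_j)$,
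\[
\frac{Q'\nu(y)^2}{Q'\mu(y)}\le\frac{q(y)}{2g}\,w_{g-1}\Big(\sum_{\ell<g}s_\ell h_\ell\Big)^2 .
\]
Given $C_\ell$, the sign $s_\ell$ is uniform, while $w_\ell\le w_{\ell-1}$ and $h_\ell$ are fixed. Removing the terms one at a time, starting from the last, gives
\[
\E\Big[w_{g-1}\Big(\sum_{\ell<g}s_\ell h_\ell\Big)^2\Big]\le\sum_{\ell<g}\E[w_\ell h_\ell^2]\le\sum_{\ell<g}\E\frac{(Z_{\ell+1}-Z_\ell)^2}{g+Z_\ell}\le8\,\E\phi(Z_g).
\]
Here $\phi(1)=\phi'(1)=0$ and $\phi''(z)=1/(g+z)$. The last step is Taylor's theorem, using $Z_{\ell+1}\le4Z_\ell$ and the martingale property.

Let $\psi(z)=z\ln z-z+1$. We claim that $\phi\le\omega(g)\psi$ on $(0,e^\eps]$. The function $u\mapsto\phi'(e^u)=\ln\frac{g+e^u}{g+1}$ is convex and vanishes at $0$. Hence $\phi'(z)\le\omega(g)\ln z=\omega(g)\psi'(z)$ on $[1,e^\eps]$, and also $\omega(g)\ge1/(g+1)$. On $(0,1]$ we have $\phi''\le\psi''/(g+1)$. The claim follows. Since $\sum_yq(y)\E\psi(Z_g)=F$, summing over $y$ proves the lemma.
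\end{proof}

\subsection{Offline Protocols}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $N_0=\lceil k/4\rceil$ consecutive blocks of length $4^g$, where $g=\lfloor\log_4(d/N_0)\rfloor\ge1$. Note that $g\asymp L$. Given a time $\theta_b$ in each block $b$, let $x[t]=\one[\theta_b\le t]$ on that block, and keep $x$ constant after the last block. This input has at most $2N_0-1\le k$ changes.

Draw $(t_b,\mu_b,\nu_b)$ as in~\eqref{eq:munu}, independently for each block. Let $P=\bigotimes_b\mu_b$, and obtain $\Delta_b$ by replacing the factor $\mu_b$ by $\nu_b$. It has no effect in other blocks.

Each $\mu_j$ is an equal mixture of the uniform distribution and a second component. Condition on the set $A$ of blocks $j\ne b$ that use the second component, and on $\theta_A$. Averaged over the $t_j$, the vector $\theta_A$ is uniform. So~\eqref{eq:sub} and Lemma~\ref{lem:one} give
\[
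\E\|Q\Delta_b\|_{QP}^2\le\frac{4\omega(g)}{g}\,\iota_b(\tfrac12),\qquad\text{where }\ \iota_b(p)=\E_A\,\MI(\theta_b;Y\mid\theta_A).
\]
In the definition of $\iota_b(p)$, the $\theta_j$ are independent and uniform, $Y$ is the output of $Q$, and $A$ contains each $j\ne b$ independently with probability $p$.

Independence of the $\theta_j$ makes $\iota_b$ nondecreasing. The chain rule, applied in the order of independent uniform labels, gives $\sum_b\int_0^1\iota_b(p)\,dp=\MI(\theta;Y)$. Two laws with likelihood ratio in $[e^{-\eps},e^\eps]$ have divergence at most $2\eps(1-e^{-\eps})$. Hence $\sum_b\iota_b(\frac12)\le4\eps(1-e^{-\eps})$. By concavity of the logarithm, $\eps(1-e^{-\eps})\omega(g)\le\ln(1+\kappa/(g+1))$. Therefore
\[
X:=\frac1{N_0}\sum_b\E\|Q\Delta_b\|^2_{QP}\le\frac{16\ln(1+\kappa/(g+1))}{gN_0}\lesssim\frac1{\Voff}.
\]
The effect of $\Delta_b$ at $t_b$ is at most $1$ and has mean $1/16$, so it is at least $1/32$ with probability at least $1/32$. By Markov's inequality, there is an outcome in which $N\ge N_0/64$ blocks have effect at least $1/32$ and squared norm at most $64X$.

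Apply Lemma~\ref{lem:test} to these blocks, with $U$ a small constant multiple of $\Voff$. By~\eqref{eq:Vlow}, the condition $U\ge256/\delta^2$ holds if $c$ is small. Finally, $\ln(N/\beta)\gtrsim\ln(k/\beta)$.
\end{proof}

\subsection{Online Protocols}

\noindent\textbf{Overview.}
In the hard instance, a user's changes approach an unknown time $t$ at ever finer, unpredictable scales. We perturb the users who stop after some change. Until the next change is due, these users cannot be told apart from the users who continue. Afterwards, too little time remains before $t$. The randomizer must therefore pay for every change at every plausible scale, and these costs add up to the sum in~\eqref{eq:V}.

\medskip\noindent\textbf{Parameters.}
If $\eps\le1$, then $z_i\lesssim1$ for $i\le i^*$, so the sum in~\eqref{eq:V} is geometric and $V\lesssim\Voff$. The same conclusion holds if $i^*$ is bounded. By part (a), we may thus assume that $\eps\ge1$ and that $i^*$ exceeds a large constant. Put
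\[
H=\lfloor i^*/18\rfloor,\quad G=4^H,\quad \Lambda=\lfloor\log_4(d/k)\rfloor\asymp L,\quad g_0=\Big\lfloor\frac{\Lambda}{10G}\Big\rfloor,\quad g_i=4^ig_0 .
\]
Then $G^9\le\min\{k,L/\eps\}$, and so $g_0\ge\Lambda/(20G)\ge G^7\eps$.

Let $\pi_0=1/2$ and $\pi_i=\gamma/(g_i\omega(g_i))$ for $1\le i\le H$, where $\gamma$ is chosen so that $\sum_i\pi_i=1$. Put
\[
\bar g=\sum_{i=1}^H\pi_ig_i=\gamma\sum_{i=1}^H\frac1{\omega(g_i)},\qquad m=\Big\lfloor\frac{\Lambda}{20\bar g}\Big\rfloor .
\]
Since $2g_0\le\bar g\le\Lambda/20$, we have $\Lambda/(40\bar g)\le m\le G/2$. We use $N_0=\lfloor k/m\rfloor\ge k^{8/9}$ consecutive blocks of length $4^\Lambda$, with at most $m$ changes in each. A \emph{cell of depth $\ell$} is one of the $4^\ell$ equal intervals into which a block divides.

\medskip\noindent\textbf{Cost.}
Let $\Phi(x,s)=\KL(Q_s(x)\,\|\,Q_s(\mathbf 0))\in[0,\eps]$. It is nondecreasing in $s$ and depends only on $x[1..s]$. The \emph{cost} of $x$ on an interval $(s,s']$ is $\Phi(x,s')-\Phi(x,s)$. If a random input is constant up to time $s$ (that is, $x[1..s]$ is deterministic), then
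\begin{equation}\label{eq:cost}
\MI(x;Y_{\le s'})\le\E[\text{cost of $x$ on }(s,s']].
\end{equation}
Indeed, by the chain rule, this cost is the divergence of $Q_{s'}(x)$ from one fixed law: the law that follows the common $Q_s(x)$ up to time $s$, and the conditional law of $Q(\mathbf 0)$ afterwards.

Fix a block, and a prefix $p$ of the input before it. We identify a set $S$ of at most $m$ times in the block with the input that extends $p$ and changes exactly at the times in $S$. Let $\rho=\rho(p)$ be the largest cost on the block of any such $S$. For a measure $\mu$ on times, $S+\mu$ denotes its image under $\theta\mapsto S\cup\{\theta\}$.

\medskip\noindent\textbf{A Random Instance in One Block.}
Draw $t$ uniformly from the block, and let $C_\ell$ be its cell of depth $\ell$. Set $a_1=0$. For $r=1,\dots,m$, as long as $a_r\le\Lambda/2$, run \emph{phase} $r$:
\begin{enumerate}
\item Draw a class $i_r\sim(\pi_i)$ and put $g=g_{i_r}$. Draw an offset $o_r$ uniformly from $\{a_r+g,\dots,a_r+2g-1\}$.
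\item Let $\mu_r,\nu_r$ be given by~\eqref{eq:munu} for the cells $C_{o_r}\supset\dots\supset C_{o_r+g}$.
\item Put $a_{r+1}=a_r+4g$ and $t_r=\min C_{a_{r+1}}-1$. Put $c_r=g/\Lambda$ if $i_r\ge1$, and $c_r=0$ otherwise.
\end{enumerate}
Let $R$ be the number of phases, and let $t_0$ be the time just before the block. As $4g_H\le\Lambda/2$, all depths are at most $\Lambda$, and $\sum_rc_r\le1/4$. Also,
\begin{equation}\label{eq:buffer}
\mu_r(C_{a_{r+1}})\le4^{-g_0}.
\end{equation}

Given the instance, a user draws $\theta_r\sim\mu_r$ independently for $r\le R$. Note that $\theta_r>t_{r-1}$. Let $S_r=\{\theta_j:j\le r,\ \theta_j\le t_j\}$. Let $P^\circ$ be the law of $S_R$, the input of a user who continues to the end. Let $A_r$ be the law of $S_{r-1}\cup\{\theta_r\}$, the input of a user who stops in phase $r$. These two inputs agree up to time $t_r$. Define
\[
P=\Big(1-\sum_rc_r\Big)P^\circ+\sum_rc_rA_r,\qquad
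\Delta=\sum_rc_r\,\E_{S_{r-1}}\big[(-1)^{|S_{r-1}|}(S_{r-1}+\nu_r)\big].
\]
Then $\Delta$ is a perturbation of $P$. If $p$ ends in $0$, its effect at $t$ is $\delta=\sum_rc_r\nu_r(\theta\le t)\le1$. If $p$ ends in $1$, the effect is $-\delta$. The law of the instance does not depend on $p$.

\begin{lemma}\label{lem:block}
We have $\E\delta\ge1/1280$. For every prefix $p$, we have $\E\|Q_t\Delta\|^2_{Q_tP}\lesssim\gamma\rho(p)/\Lambda^2$.
\end{lemma}

We first deduce the theorem, and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We build a distribution $\bar P$ on inputs one block at a time. Suppose that the law of the prefix $p$ before block $b$ is fixed, and let $\rho_b=\E\rho(p)$. By Lemma~\ref{lem:block} and Markov's inequality, some instance has
\[
\delta\ge1/2560\qquad\text{and}\qquad\E_p\|Q_t\Delta\|^2_{Q_tP}\lesssim\gamma\rho_b/\Lambda^2 .
\]
Fix this instance. With probability $1/2$, extend $p$ through the block by a sample from $P$. Otherwise, extend it by a set of cost $\rho(p)$.

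The total cost of any input is at most $\eps$, so $\sum_b\rho_b\le2\eps$. Hence at least $N_0/2$ blocks satisfy $\rho_b\le4\eps/N_0\le8\eps m/k$. For each of them, define $\Delta_b$ like $\bar P$, but replace the extension rule in block $b$ by $\pm\Delta/2$, with the minus sign when $p$ ends in $1$. This is a perturbation of $\bar P$. It has no effect before block $b$, and effect at least $1/5120$ at that block's time $t$. By~\eqref{eq:sub} and the definition of $m$,
\[
\|Q_t\Delta_b\|^2_{Q_t\bar P}\lesssim\frac{\gamma\eps m}{k\Lambda^2}\lesssim\Big(k\Lambda\sum_{i=1}^H\frac1{\eps\,\omega(g_i)}\Big)^{-1}.
\]
Now $g_{H-i}\gtrsim4^{-i}L$ and $e^\eps-1\le2\kappa$, so $\eps\,\omega(g_{H-i})\lesssim\ln(1+z_{2i})$. The terms of~\eqref{eq:V} decrease and $i^*\lesssim H$, so the right side is $O(1/V)$. Lemma~\ref{lem:test} applies as in part (a), with $N\ge k^{8/9}/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}

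We first show that a change at an unpredictable scale is nearly invisible at time $t$.

\begin{lemma}\label{lem:hide}
Let $C$ be a cell, and let $S$ be a set of times before it. Let $Q'$ be online and $\eps$-private on the inputs $S$ and $S\cup\{\theta\}$, $\theta\in C$. Let $t\in C$ be uniform. Let $\ell$ be an independent random depth between that of $C$ and $\Lambda-2H$, taking each value with probability at most $1/g_0$. Then
\[
\E\,\TV\big(Q'_t(S+\cU(C_\ell)),\,Q'_t(S)\big)\le2/G^2 .
\]
\end{lemma}

\begin{proof}
For uniform $\theta\in C$, let $F_j\in[0,\eps]$ be the mutual information between the depth-$j$ cell of $\theta$ and the whole output of $Q'$ on $S\cup\{\theta\}$. It is nondecreasing in $j$, so $\E[F_{\ell+2H}-F_\ell]\le2H\eps/g_0$.

Let $C'$ be the last of the $G^2$ cells of depth $\ell+2H$ in $C_\ell$. The difference $F_{\ell+2H}-F_\ell$ is an average of divergences over all these cells, so
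\[
\E\,\KL\big(Q'(S+\cU(C'))\,\|\,Q'(S+\cU(C_\ell))\big)\le G^2\cdot2H\eps/g_0\le2G^{-4}.
\]
By Pinsker's inequality, the expected total variation distance between these two laws is at most $G^{-2}$. Finally, $Q'_t(S+\cU(C'))=Q'_t(S)$ unless $t\in C'$, which has probability $G^{-2}$.
\end{proof}

The \emph{context} $\Gamma_r$ consists of the classes and offsets of the phases before $r$, the cell $C_{a_r}$, and the set $S_{r-1}$. It determines whether phase $r$ is run. Given $\Gamma_r$, the time $t$ is uniform in $C_{a_r}$. Because of the random offset, $\theta_r$ is then uniform in $C_\ell$ for a depth $\ell$ that is independent of $t$ and takes each value with probability at most $1/g_0$. This remains true given $i_r$. Also, $\ell+2H\le a_{r+1}\le\Lambda$.

\medskip\noindent\textbf{Step 1: The effect.}
A phase increases the depth by $4(\bar g+g_0/2)\le5\bar g$ in expectation, and $5\bar gm\le\Lambda/4$. By Markov's inequality, each phase $r\le m$ is run with probability at least $1/2$. Lemma~\ref{lem:one} gives $\E\delta\ge m\bar g/(32\Lambda)\ge1/1280$.

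\medskip\noindent\textbf{Step 2: Separating the phases.}
For a value $S$ of $S_{r-1}$, let
\[
N_r(s)=\|Q_s(S+\nu_r)\|^2_{Q_s(S+\mu_r)},\qquad X_r=N_r(\max C_{a_r+g_1}).
\]
The function $N_r$ is nondecreasing. We claim that
\begin{equation}\label{eq:step2}
\E\|Q_t\Delta\|^2_{Q_tP}\lesssim\E\sum_rc_r^2X_r .
\end{equation}
Let $\xi_r=Q_{t_r}(S+\nu_r)/Q_{t_r}(S+\mu_r)$, a function of $S$ and of the messages up to time $t_r$. Let $P_r^S$ be the law of $S_R$ given $S_{r-1}=S$. Write
\[
Q_t(S+\nu_r)=\xi_rQ_tP_r^S+\big[Q_t(S+\nu_r)-\xi_rQ_t(S+\mu_r)\big]+\xi_r\big[Q_t(S+\mu_r)-Q_tP_r^S\big].
\]
This splits $Q_t\Delta$ into three parts $\Delta^{(1)},\Delta^{(2)},\Delta^{(3)}$, which we bound in turn.

\smallskip\noindent\emph{First part.}
Fix the instance, and consider a user drawn from $P^\circ$ together with their transcript. Given $S_{r-1}=S$, the messages up to $t_r$ have law $Q_{t_r}(S+\mu_r)$. Since the protocol is online and $\nu_r$ has total mass $0$, we have $Q_{t_{r-1}}(S+\nu_r)=0$. So $\xi_r$ has mean zero given $S_{r-1}$ and the messages up to $t_{r-1}$. These data determine $S_{j-1}$ and $\xi_j$ for $j<r$. The variables $(-1)^{|S_{r-1}|}\xi_r$ are therefore orthogonal.

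The ratio $\Delta^{(1)}/Q_tP^\circ$ is the conditional mean of $\sum_rc_r(-1)^{|S_{r-1}|}\xi_r$ given the messages up to $t$. Jensen's inequality and $P\ge\frac34P^\circ$ yield
\[
\|\Delta^{(1)}\|^2_{Q_tP}\le\tfrac43\sum_rc_r^2\,\E_SN_r(t_r)\le\tfrac43\sum_rc_r^2\,\E_SX_r .
\]

\smallskip\noindent\emph{Second part.}
Use $P\ge\sum_rc_rA_r$, inequality~\eqref{eq:sub}, and Pythagoras' theorem for conditional expectations. They give
\[
\|\Delta^{(2)}\|^2_{Q_tP}\le\sum_rc_r\,\E_S[N_r(t)-N_r(t_r)] .
\]
Condition on $\Gamma_r$, on $i_r\ge1$, on $o_r$ and on $C_{o_r+g}$, where $g=g_{i_r}$. This fixes the function $N_r$ and the value $X_r$. The cell $C_{a_{r+1}}$ contains $(t_r,t]$, and it is uniform among at least $4^{g_0}$ disjoint cells. The increments of $N_r$ over these cells sum to at most $X_r$. Hence
\[
\E\|\Delta^{(2)}\|^2_{Q_tP}\le4^{-g_0}\,\E\sum_rc_rX_r .
\]

\smallskip\noindent\emph{Third part.}
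Use $P\ge\sum_rc_r(A_r+P^\circ)$, inequality~\eqref{eq:sub}, and $(u-v)^2/(u+v)\le|u-v|$. They give
\begin{equation}\label{eq:third}
\|\Delta^{(3)}\|^2_{Q_tP}\le\sum_rc_r\,\E_S\sum_y\xi_r(y)^2\,\big|Q_t(S+\mu_r)-Q_tP_r^S\big|(y).
\end{equation}
Condition on $\Gamma_r$, $i_r$, $o_r$ and $C_{a_{r+1}}$, and fix a transcript $z$ up to time $t_r$. Both measures in~\eqref{eq:third} are mixtures over $\theta_r\sim\mu_r$. For a given $\theta_r$, both assign $z$ the mass $q_{\theta_r}=Q_{t_r}(S\cup\{\theta_r\})(z)$. Let $q=Q_{t_r}(S+\mu_r)(z)$. We bound the expected $\ell_1$ distance between the two measures on the transcripts that extend $z$.

By~\eqref{eq:buffer} and privacy, the values $\theta_r\in C_{a_{r+1}}$ contribute at most $2e^\eps4^{-g_0}q$.

For any other value, $S\cup\{\theta_r\}$ agrees with $S_r$ up to time $t$. Let $Q'$ be $Q$ conditioned on $z$, restricted to the inputs that agree with $S_r$ up to $t_r$. All these inputs give $z$ the same probability, so $Q'$ is online and $\eps$-private. Pass from $S_r$ to $S_R$ one phase at a time. In phase $j>r$, the inputs $S_j$ and $S_{j-1}\cup\{\theta_j\}$ agree up to $t$, except with probability at most $4^{-g_0}$. Apply Lemma~\ref{lem:hide} conditionally on $\Gamma_j$. By convexity of total variation, phase $j$ changes the output law of $Q'_t$ by at most $4^{-g_0}+2G^{-2}$ in expected total variation.

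The expected $\ell_1$ distance is therefore at most
\[
2q\big(e^\eps4^{-g_0}+m(4^{-g_0}+2G^{-2})\big)\lesssim q/G .
\]
Multiply by $\xi_r(z)^2$ and sum over $z$. The result is $O(N_r(t_r)/G)$, so
\[
\E\|\Delta^{(3)}\|^2_{Q_tP}\lesssim G^{-1}\,\E\sum_rc_rX_r .
\]
Every nonzero $c_r$ is at least $g_1/\Lambda\ge1/(5G)$, and $4^{-g_0}\le1/G$. The three bounds together prove~\eqref{eq:step2}.

\medskip\noindent\textbf{Step 3: From information to cost.}
Let $J_r(\theta)\le\rho$ be the cost of $S_{r-1}\cup\{\theta\}$ on the cell of depth $a_r+g_1$ that contains $\theta$. Let $\bar J_r$ be its average over $\theta\in C_{a_r}$.

Condition on $\Gamma_r$ and on $C^*=C_{a_r+g_1}$. For uniform $\theta\in C^*$, let $F_j$ be the mutual information between the depth-$j$ cell of $\theta$ and the messages of $S_{r-1}\cup\{\theta\}$ up to time $\max C^*$. A phase of class $i\ge1$ uses only depths between $a_r+g_i$ and $a_r+g_{i+1}$. Lemma~\ref{lem:one} and the choice of $\pi_i$ give
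\[
\E[c_r^2X_r\mid\Gamma_r,C^*]\le\sum_{i=1}^H\pi_i\,\frac{g_i^2}{\Lambda^2}\cdot\frac{4\omega(g_i)}{g_i}\,\big(F_{a_r+g_{i+1}}-F_{a_r+g_i}\big)\le\frac{4\gamma}{\Lambda^2}F_\Lambda .
\]
Apply~\eqref{eq:cost} to $F_\Lambda$ and average over $C^*$. We obtain
\begin{equation}\label{eq:step3}
\E[c_r^2X_r\mid\Gamma_r]\le4\gamma\bar J_r/\Lambda^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: Charging all costs to one input.}
Let $E_r$ be the event that $i_r=0$ and that $t$ comes after the cell of depth $a_r+g_1$ containing $\theta_r$. On this event $a_{r+1}=a_r+g_1$, so that cell lies in $(t_{r-1},t_r]$. Hence $J_r(\theta_r)$ equals the cost of $S_R$ on that cell. These cells are disjoint for different $r$, so
\[
\sum_r\one_{E_r}J_r(\theta_r)\le\rho .
\]

Condition on $\Gamma_r$ and $i_r=0$, and recall the random depth $\ell$ with $\theta_r\sim\cU(C_\ell)$. Then $\theta_r$ is uniform in $C_{a_r}$ and independent of $\ell$, and $t$ is uniform in the depth-$\ell$ cell of $\theta_r$. If $\theta_r$ is outside the last quarter of this cell, then $E_r$ has probability at least $1/4$, because $\ell<a_r+g_1$.

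Let $\varphi(\theta)$ be the probability over $\ell$ that $\theta$ is outside the last quarter of its depth-$\ell$ cell. The base-$4$ digits of a uniform $\theta$ are independent, so $\varphi(\theta)$ has mean $3/4$ and variance at most $3/(16g_0)$. By Chebyshev's inequality, $\varphi(\theta)\ge1/2$ except with probability $3/g_0$. Since $\pi_0=1/2$,
\[
\E[\one_{E_r}J_r(\theta_r)\mid\Gamma_r]\ge\tfrac1{16}\big(\bar J_r-3\rho/g_0\big).
\]
Summing over the phases gives $\E\sum_r\bar J_r\le16\rho+3m\rho/g_0\lesssim\rho$. With~\eqref{eq:step2} and~\eqref{eq:step3}, this proves Lemma~\ref{lem:block}.\qed

\section{Related Works}\label{sec:related}

\noindent\textbf{Central Model.}
Tree aggregation for continual counting is due to Dwork et al.~\cite{DNPR} and Chan et al.~\cite{CSS}. Its optimality was established recently~\cite{BDL,HL}. Those results concern a trusted curator and the privacy of a single event, whereas we protect a whole history locally.

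\medskip\noindent\textbf{Local Model.}
\emph{Online Setting.} Erlingsson et al.~\cite{EFMRTT} sample one change and one tree level per user, and obtain error linear in $k$. The closest work to ours is that of Ohrimenko, Wirth and Wu~\cite{OWW}, which reduces this to $\sqrt k$ for $\eps\le1$. Wang et al.~\cite{ExSub} give another online randomizer for sparse streams. Joseph et al.~\cite{JRUW} study a different model, in which the data are sampled from distributions that change rarely.

\smallskip\noindent\emph{Offline Setting.} For sparse vectors and small $\eps$, Zhou et al.~\cite{ZWCFS} prove the lower bound $\Omega(\eps^{-1}\sqrt{kn\log(d/k)})$. The case $k=1$ of our problem is the estimation of a distribution function. For that task, Cormode et al.~\cite{CKS} analyze trees of higher degree, and lower bounds at small $\eps$ appear in~\cite{ENU,LCH}. Like Lemma~\ref{lem:one}, the proof in~\cite{LCH} makes many scales share one information budget. The sign pattern in~\eqref{eq:munu} is that of Petermichl's dyadic shift~\cite{Pet}. Canonne and Gentle~\cite{CG} study the $\ell_\infty$ error of histograms at large $\eps$. Splitting a large budget over independent copies, as we do for $\eps>L$, is a standard device that they also use.

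\medskip\noindent\textbf{Randomizer.}
Hiding one of $K$ items in noise of density about $e^{-\eps}/K$ is the idea behind the wheel mechanism of Wang et al.~\cite{Wheel}. Drawing the randomness in advance and assigning it to the nonzero items as they arrive is the pre-computation technique of~\cite{OWW}. Our randomizer combines the two, and extends them to items whose length is unknown when their report begins. To our knowledge, the decomposition by gaps and the online lower bound are new.

\appendix
\section{Appendix}

Throughout the appendix, $\eps\le L$ and the notation is that of Section~\ref{sec:prelim}.

\subsection{Proof of Lemma~\ref{lem:param}}\label{app:param}

Since $2^i\le D\le2L$, we have $z_i\le2\kappa\le2e^\eps$. The definitions of $J$ and $j_i$ give
\[
b_i\le\max\{2,z_i^{1/4}\}\le2e^{\eps/4},\qquad \ln(2+z_i)\lesssim Jj_i\le L .
\]
In particular, $j_i\le D\le2L/J$. As $2^i\le k$, it follows that $K_i\ge2D/j_i\ge D_i$, and so $f_i\le4$.

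\medskip\noindent\textbf{Bounding $M_i$.}
The normalizing constant of $(p_i)$ is at most $5$. Hence $M_i\le5\cdot2^{-i}T/\pi$, and it suffices to show $T/\pi\lesssim V$. We have
\[
T\lesssim k\sum_{i\le i'}\Big(\frac D{j_i}+2^i\Big)\lesssim\sum_{i\le i'}\frac{kL}{\ln(2+z_i)},
\]
where we used $\sum_i2^i\le2D\lesssim L/\ln(2+z_0)$. If $\eps\le1$, then $T/\pi\lesssim kL^2/\eps\lesssim V$ by~\eqref{eq:Vlow}.

If $\eps\ge1$, then $\pi\asymp1$, and the terms with $i\le i^*$ sum to at most $V$. Any other term has $L/\eps<2^i\le2L/J$. There are $O(\eps/J)$ such terms. Each has $z_i\ge\kappa/\eps$, and hence $\ln(2+z_i)\gtrsim\eps$. Together they contribute $O(kL/J)=O(\Voff)$.

\medskip\noindent\textbf{Bounding the cover noise.}
We have $p_iM_i^2f_i=576\,K_ib_i^2D_i/(\kappa p_i)$ and $D_i\le2L$.

If $z_i\ge16$, use $b_i^2\le z_i^{1/2}$ and $K_i/p_i\le5\cdot2^{-i}T$. The term is $O(Tz_i^{-1/2})$, and these terms sum to $O(T)=O(V)$.

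If $z_i<16$, use $b_i\le2$, $K_i\lesssim2^{-i}kL$ and $p_i\ge2^{-i/2}/5$. The term is $O(2^{-i/2}kL^2/\kappa)$, and these terms sum to $O(V)$ by~\eqref{eq:Vlow}.\qed

\subsection{The Offline Protocol}\label{app:offline}

Note that $j_0=1$, so class $0$ has $b_0=B$ and $D_0=D$. After the input is cut into blocks, it has at most $2k$ maximal runs of ones. Consider a run $[s,s')$ in local time. Let $\lceil\cdot\rceil_q$ and $\lfloor\cdot\rfloor_q$ denote rounding to multiples of $B^q$, and let $q^*\le D-1$ be largest such that $[s,s']$ contains a multiple of $B^{q^*}$. The run is the disjoint union of
\[
[\lceil s\rceil_{q^*},\lfloor s'\rfloor_{q^*})\qquad\text{and}\qquad[\lceil s\rceil_q,\lceil s\rceil_{q+1}),\quad[\lfloor s'\rfloor_{q+1},\lfloor s'\rfloor_q)\quad(0\le q<q^*).
\]
Each nonempty piece is a token of class $0$ with sign $+1$. So there are at most $K=4kD$ tokens, and at most one is alive at any time.

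Every user passes these tokens to the randomizer of Section~\ref{sec:rand} with this $K$, for which $f=B^2e^{-\eps}D/K\le4$. The server uses the weight $M=K/\pi$.

We have $K\lesssim kL/J\lesssim\Voff$. For $\eps\le1$ we also have $K/\pi\lesssim kL/\eps\le\Voff$. Thus $M\lesssim\Voff$ in all cases. Moreover, $M^2f\lesssim KB^2/z_0$. This is $O(K)$ if $z_0\ge16$, and $O(kL/z_0)$ otherwise, so $M^2f\lesssim\Voff$. The proof of Lemma~\ref{lem:single} now applies with $\Voff$ in place of $V$, and a union bound over $t$ completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
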